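# Linear Programming with Two Variables per Inequality: Parallel Lower Bounds in the Arithmetic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the parallel time needed to decide feasibility of $n$ weak linear inequalities with at most two variables per inequality. The machines perform arithmetic and comparisons at unit cost, but no bit operations. On an exclusive-read-exclusive-write PRAM, an algorithm that is linear in the right-hand sides needs $\Omega(\log^3 n)$ time, however many processors it has. This bound is attained. With concurrent access, $p$ processors that test polynomials of degree at most $\Delta$ need $\Omega(\log^3 n/\log(np\Delta))$ steps, provided $p\Delta\le n^{c\log n}$ for a certain constant $c>0$. It follows, with no restriction on the degree, that polynomially many processors need $\Omega(\log^{3/2}n)$ time, and that $O(\log n)$ time requires $n^{\Omega(\log n)}$ processors. When only rounds of linear comparisons are counted, the tradeoff is tight for randomized algorithms, coefficients of at most $n$ bits, and $n^{20}\le p\le n^{c\log n}$.

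## 1. Introduction

Lueker, Megiddo and Ramachandran [6], building on an algorithm of Nelson [9], showed that linear inequalities with at most two variables per inequality can be solved in poly-log time. For systems with at most $n$ variables and $n$ inequalities, their algorithm has $O(\log n)$ stages and takes $O(\log^4 n)$ time on a concurrent-read PRAM with $n^{O(\log n)}$ processors. They asked whether it really needs that many processors, and whether the problem is in NC.

The processors are spent on the edges of certain polygons. Carstensen [1] constructed parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints, and Foschini, Hershberger and Suri [3] transferred this bound to compositions of linear functions. Their result implies that the polygons can be that large, but it does not limit algorithms that avoid the polygons.

For arbitrary algorithms without bit operations, the best earlier bound we know is the $\Omega(\log n)$ bound of Mulmuley and Shah [8] for shortest paths (see also [4]). Mulmuley [7] obtained much larger bounds for P-complete problems such as maximum flow, but these do not apply to our feasibility problem.

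We prove three results. The models are defined in Section 2.

(i) **Concurrent access.** If $p\Delta\le n^{c\log n}$, then $\Omega(\log^3 n/\log(np\Delta))$ rounds of $p$ sign tests of degree $\Delta$ are necessary, even for integer inputs of $O(\log^3 n)$ bits (Theorem 5.3). Thus every arithmetic PRAM that runs in $O(\log n)$ time needs $n^{\Omega(\log n)}$ processors. With polynomially many processors the time is $\Omega(\log^{3/2}n)$, and it is $\Omega(\log^2 n)$ if degrees stay polynomial, as they do in [6].

(ii) **Exclusive access.** For algorithms that are linear in the right-hand sides, as that of [6] is, the optimal time on an EREW PRAM is $\Theta(\log^3 n)$. The lower bound holds for any number of processors (Theorem 6.2 and Proposition 7.1).

(iii) **Comparisons alone.** For coefficients of at most $n$ bits and $n^{20}\le p\le n^{c\log n}$, the bound in (i) with $\Delta=1$ is attained by a randomized decision tree (Proposition 7.2).

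Inequalities of the form $x-y\le\gamma$ can be decided by repeated squaring of the distance matrix. This is a linear algorithm with polynomially many processors, and it takes $O(\log n)$ time with concurrent access and $O(\log^2 n)$ time with exclusive access. Hence both (i) and (ii) separate the two-variable problem from shortest paths. They do not settle whether it is in NC.

The hard system is a chain of blocks, each describing a polygon with $2^{\Theta(\log^2 n)}$ edges. The blocks come in $\Theta(\log n)$ very different scales, arranged like the marks on a ruler. The data of a small block are hidden by its larger neighbors until the relevant edges of their polygons have been found. An algorithm must therefore carry out $\Theta(\log n)$ searches, of $\Theta(\log^2 n)$ bits each, one after another.

## 2. Preliminaries

A *system of size $n$* has at most $n$ variables and at most $n$ weak inequalities, each involving at most two variables. Polygons are convex and may be unbounded or degenerate. The composition $Q_{xv}\circ Q_{vy}$ is obtained by eliminating $v$ from the inequalities of the two polygons. The following result is needed only for our upper bounds.

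**Theorem 2.1 (Nelson [9]; Lueker, Megiddo and Ramachandran [6]).** *Given a system of size $n$, let $Q_{xy}$ be the polygon of the inequalities that involve no variables besides $x$ and $y$, with $Q_{xx}$ restricted to the diagonal. In each of $2\lceil\lg n\rceil$ stages, replace every $Q_{xy}$ by $Q_{xy}\cap\bigcap_v Q_{xv}\circ Q_{vy}$. Then all the polygons have $n^{O(\log n)}$ edges, and the system is infeasible if and only if one of them becomes empty.*

Our machine model is essentially that of [7]. An *arithmetic PRAM* holds numerical and discrete data. It can add, subtract, multiply and divide real numbers. Local computation on discrete data is unrestricted, and it supplies addresses and arbitrary real constants. The only instruction that turns numerical data into discrete data is a sign test, with outcome $-$, $0$ or $+$. In one step a processor reads a cell, performs an operation or a test, and writes a cell. In the lower bounds the coefficient matrix is known in advance, and the input consists of right-hand sides.

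An algorithm is *linear* if one factor of every product, and the divisor of every quotient, is determined by the coefficient matrix and the discrete data. Every number it computes is then an affine function of the right-hand sides, although which function it is may depend on earlier tests.

A *$(p,\Delta)$-tree* is a decision tree in which each node tests the signs of at most $p$ polynomials of degree at most $\Delta$ in the right-hand sides. Its depth is the number of *rounds*. Given the earlier outcomes, a number tested by a PRAM is a known rational function, whose sign is that of its numerator times its denominator. The *degree* of the algorithm is the largest degree of such a product. Thus a PRAM with $p$ processors, degree $\Delta$ and time $T$ yields a $(p,\Delta)$-tree with $T$ rounds. We can always take $\Delta\le2^{T+1}$.

The lower bounds allow randomization, with success probability at least $2/3$. In each proof we give a distribution of inputs, so we may fix the random choices of the algorithm.

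Throughout, $n$ is sufficiently large, $r=\lfloor(\lg n)/5\rfloor$, and

$$B=2^r,\qquad H=B^r,\qquad \eta=B^{-3},$$
$$\delta=\eta^{r+1},\qquad\theta=\eta^{2r+4},\qquad\kappa=\tfrac12\theta\eta^{2r},\qquad\varepsilon=\eta^{7r},\qquad\mu=\varepsilon^{r+1}.$$

## 3. A polygon with many edges

We begin with a variant of the parametric network of Mulmuley and Shah [8], as presented by Gajjar and Radhakrishnan [4]. The recursion with three copies is theirs. We give the details because we need an exact formula for the length of a shortest path.

A *digit* is an element of $\{0,\dots,B-1\}$. For a string $d$ of digits let $u(d)=\sum_i d_i\eta^i$. If $d$ has length $r$, let $I(d)=[u(d)-\delta,u(d)+\delta]$. These $H$ intervals are disjoint. For $\lambda\in I(d)$ and $0\le i\le r$ put

$$\rho_i=\lambda-\sum_{j\le i}d_j\eta^j,\qquad\text{so that}\qquad|\rho_i|\le B\eta^{i+1}.$$

Let $V_0=0$ and $V_i=3V_{i-1}+2(\rho_i^2-\rho_{i-1}^2)$.

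For $0\le i\le r$ and $|c|\le4\eta^{i+1}$ we define an acyclic network $M_i(c)$, whose entrances and exits are each numbered $0,\dots,(r-i)B$. The network $M_0(c)$ has an arc of length $-cb\lambda$ from entrance $b$ to exit $b$, for every $b$. For $i\ge1$ take copies of

$$M_{i-1}(c-2\eta^i),\qquad M_{i-1}(4\eta^i),\qquad M_{i-1}(-2\eta^i).$$

For all $b$ and all digits $x$ and $y$, add the following arcs whenever their ends exist:

(i) from exit $b$ of the first copy to entrance $b+x$ of the second, with length $(x\eta^i)^2+cbx\eta^i$;

(ii) from exit $b$ of the second copy to entrance $b-y$ of the third, with length $(y\eta^i)^2$.

The entrances of $M_i(c)$ are those of the first copy with numbers up to $(r-i)B$. Its exits are those of the third copy with the same numbers.

**Proposition 3.1.** *For every string $d$ of $r$ digits and every entrance $b$ of $M_i(c)$, there is a path from entrance $b$ to exit $b$ with the following property. For all $\lambda\in I(d)$ its length is $V_i-cb\rho_i$, and every other path from entrance $b$ to an exit is longer by at least $\eta^{2i}/2$.*

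**Proof:** Call this path *canonical*. The case $i=0$ is immediate, and we proceed by induction.

First consider a path that is canonical within each of the three copies. It enters them at $b$, $b+x$ and $b+x-y$, for some digits $x$ and $y$. Its length is

$$3V_{i-1}-\rho_{i-1}(cb+2x\eta^i+2y\eta^i)+(x\eta^i)^2+cbx\eta^i+(y\eta^i)^2.$$

With $\xi=x-d_i$ and $\zeta=y-d_i$, this equals

$$V_i-cb\rho_i+(\xi^2+\zeta^2)\eta^{2i}+cb\xi\eta^i-2(\xi+\zeta)\eta^i\rho_i.$$

The choice $x=y=d_i$ is available, and it defines the canonical path. Since $b\le rB$ and $\xi,\zeta$ are integers, any other choice adds at least

$$(\xi^2+\zeta^2)\eta^{2i}(1-4rB\eta-2B\eta)\ge\eta^{2i}/2.$$

Now suppose the path is not canonical in some copy. Each of its three parts has length at least $V_{i-1}-4rB^2\eta^{2i}$, and one of them exceeds this by $\eta^{2i-2}/2$. The two connecting arcs contribute at least $-rB^2\eta^{2i}$. The total is therefore at least

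$$3V_{i-1}+(B^6/2-13rB^2)\eta^{2i}.$$

The canonical path has length at most $3V_{i-1}+2\rho_i^2+|cb\rho_i|\le3V_{i-1}+\eta^{2i}$, which completes the induction. ∎

The network $M_r(0)$ has one entrance $s$ and one exit $t$. Delete the vertices that lie on no path from $s$ to $t$. At most $2\cdot3^r(rB+1)\le B^3$ vertices and $B^4$ arcs remain, and each such path has $L=2\cdot3^r-1\le B^2$ arcs. The length of an arc $e$ is $a_e\lambda+\beta_e$, where $a_e$ and $\beta_e$ are integer multiples of $\eta^{2r}$ in $[-1,1]$. Let $V(d)$ be the shortest length at $\lambda=u(d)$. Then

$$V(d)=\sum_{i=1}^r w_i(\rho_i^2-\rho_{i-1}^2),\qquad w_i=2\cdot3^{r-i}.\tag{1}$$

Following the idea of [3], we replace lengths by linear maps close to the identity. The *block* is the system

$$x_{v'}\le(1+\theta a_e)x_v+\theta\beta_e\qquad\text{for all arcs }e=(v,v').$$

Composing these maps along a path from $s$ to $t$ gives an increasing affine function. Let $f$ be the minimum of these functions over all paths. Values of $x_s$ and $x_t$ extend to a solution if and only if $x_t\le f(x_s)$. To see this, give the other variables their largest possible values in topological order.

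**Proposition 3.2.** *The function $f$ is concave, and its slopes lie in $[1-\eta,1+\eta]$. On each $I(d)$ it is affine and bounded by $1$ in absolute value. Its slopes on different intervals $I(d)$ differ by at least $\kappa$. Finally,*

$$|f(u(d))-u(d)-\theta V(d)|\le\tfrac12\theta\eta^{2r+2}.$$

**Proof:** The first statement holds because every path has slope between $(1-\theta)^L$ and $(1+\theta)^L$.

Start a path with a value $\lambda\in[-1,1]$. By induction, the value after $i$ arcs is within $3\theta i$ of $\lambda$. This gives the bound on $|f|$, since $|\lambda|\le B\eta$ on $I(d)$. It also shows that the final value differs from $\lambda+\theta\cdot(\text{length at }\lambda)$ by at most $3\theta^2L^2\le\frac12\theta\eta^{2r+2}$. By Proposition 3.1, the canonical path therefore attains the minimum throughout $I(d)$. This proves that $f$ is affine there, and it proves the last inequality.

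Different strings have different canonical paths, and each is uniquely shortest somewhere. Their sums $\sum a_e$ are thus distinct multiples of $\eta^{2r}$. The slope $\prod(1+\theta a_e)$ is within $\theta^2L^2\le\theta\eta^{2r+2}$ of $1+\theta\sum a_e$, so the slopes differ by at least $\kappa$. ∎

Mulmuley [7] exploits the fact that a curve of low degree cannot closely follow a polygon with many edges. We need a version of this at every scale. For a string $\pi$ of at most $r$ digits, define the *cell* $C(\pi)$ as the convex hull of the points $(u(d),y)$ such that $d$ has length $r$, extends $\pi$, and satisfies $|y-V(d)|\le\eta^{2r+2}$. The *children* of $C(\pi)$ are the $B$ cells obtained by appending one digit. They are contained in $C(\pi)$.

**Proposition 3.3.** *Let $g(u,y)$ be a nonzero polynomial of degree at most $\Delta$, and let $\pi$ have length at most $r-2h$. Form $\pi'$ by appending $2h$ random digits to $\pi$. Then $g$ has a zero in $C(\pi')$ with probability at most $15\Delta^3(6/B)^h$.*

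**Proof:** A *branch* will mean the graph of a smooth function on an interval whose second derivative is monotone. We first cover the zeros of $g$ by $7\Delta^2$ vertical lines and $8\Delta^3$ branches.

Let $q$ be an irreducible real factor of $g$, of degree $k$. If $q$ does not involve $y$, then $k$ vertical lines suffice. Otherwise, implicit differentiation gives $y'''=Q/q_y^5$ with $\deg Q\le5k$. Draw vertical lines at the zeros of the leading coefficient of $q$ in $y$, and through the common zeros of $q$ and $q_y$. Unless $q$ divides $Q$, draw them also through the common zeros of $q$ and $Q$. By Bézout's theorem there are at most $7k^2$ lines. In each remaining strip, the zeros of $q$ form at most $k$ smooth graphs, on each of which $y'''$ vanishes everywhere or nowhere. Summing over the factors gives the cover.

Next we describe the cells. For a string $\pi$ of length $j$, let $\Lambda_\pi(u)$ be the sum of the first $j$ terms of (1), with $\lambda=u$. This is an affine function of $u$. At $u=u(d)$ the $\rho_i$ are nonnegative and nonincreasing, so the other terms total at most $w_1\rho_j^2$ in absolute value. By convexity, every point of $C(\pi)$ satisfies

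$$0\le u-u(\pi)\le B\eta^{j+1},\qquad|y-\Lambda_\pi(u)|\le B^4\eta^{2j+2}.$$

Applying this to the children, we find that their points satisfy

$$|y-\Lambda_\pi(u)+w_{j+1}(u-u(\pi))^2|\le2B^4\eta^{2j+4}.$$

Abscissas in different children differ by at least $\eta^{j+1}/2$. Hence the second divided difference of three points from different children is within $16B^4\eta^2\le1$ of $-w_{j+1}$. If a branch passes through the three points, then $y''/2$ equals this divided difference somewhere between them.

Fix a branch and a cell $C(\pi)$ with $j\le r-2$. Call a child *heavy* if the branch meets at least three of that child's own children. Suppose five children are heavy. At some abscissa in the first, and at some abscissa in the last, $y''/2$ is within $1$ of $-w_{j+2}$. By monotonicity this holds everywhere in between. But the three middle children give a point in between at which $y''/2$ is within $1$ of $-w_{j+1}$. This is impossible, since $w_{j+1}-w_{j+2}\ge4$.

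A branch therefore meets at most $4B+2B$ of the $B^2$ grandchildren of any cell. By induction it meets $C(\pi')$ with probability at most $(6/B)^h$. A vertical line meets at most one of the possible cells $C(\pi')$. Summing over the cover proves the proposition. ∎

## 4. A chain of polygons

Let $N=2^r$. The *level* of an index $k\in\{1,\dots,N\}$ is the number $\ell(k)$ such that $k$ is an odd multiple of $2^{\ell(k)-1}$. Put $\sigma_k=\varepsilon^{\ell(k)}$. The levels form the sequence $1,2,1,3,1,2,1,\dots$, ending with $\ell(N)=r+1$. In particular, $\sigma_N=\mu$.

For $k=1,\dots,N-1$ take a copy of the block, with end variables $s_k$ and $t_k$, and multiply its constant terms by $\sigma_k$. This copy expresses the condition $t_k\le\sigma_kf(s_k/\sigma_k)$. Join the copies by the inequalities

$$s_k-t_{k-1}\le z_k\qquad(k=1,\dots,N),$$

where $t_0$ and $s_N$ stand for $0$. Call the result $S(z)$. It has size at most $B^5\le n$, and only the vector $z$ will vary.

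Since $f$ is increasing, $S(z)$ is feasible if and only if $\bar s_N\ge0$, where

$$\bar s_1=z_1,\qquad\bar s_{k+1}=\sigma_kf(\bar s_k/\sigma_k)+z_{k+1}.\tag{2}$$

Any product of at most $N$ slopes of $f$ lies in $[1/2,2]$. Hence a change in one coordinate of $z$ changes $\bar s_N$ by at most twice as much.

## 5. Concurrent access

Choose strings $d^1,\dots,d^{N-1}$ of $r$ digits and a sign $u_N\in\{-1,1\}$, uniformly and independently. For $k<N$ let $u_k=u(d^k)$, and let $\alpha_k$ be the slope of $f$ on $I(d^k)$. Let $k^+=k+2^{\ell(k)-1}$, which is the next index of higher level, and put

$$A_k=\prod_{k<i<k^+}\alpha_i.$$

Let $v_k$ be $A_kf(u_k)$ rounded to the nearest multiple of $\mu$. The input is

$$z_j=\sigma_ju_j-\sum_{k:\,k^+=j}\sigma_kv_k\qquad(j=1,\dots,N).\tag{3}$$

The sum has one term for each level below $\ell(j)$. Note that $z_j$ depends only on the random choices with indices at most $j$.

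All numbers in $S(z)$ are multiples of $\varepsilon^{2r+1}$ and have absolute value at most $2$. After scaling, they are integers of $O(r^3)$ bits.

**Proposition 5.1.** *For the input (3), the system $S(z)$ is feasible if and only if $u_N=1$.*

**Proof:** First omit the rounding. We claim that

$$\bar s_j=\sigma_ju_j+\sum_{k:\,k<j<k^+}\sigma_kf(u_k)\prod_{k<i<j}\alpha_i.$$

This is clear for $j=1$. Suppose it holds for some $j<N$. The indices $k$ in the sum have distinct levels, all above $\ell(j)$, so the sum has absolute value at most $4\varepsilon\sigma_j\le\delta\sigma_j$. Thus $\bar s_j/\sigma_j\in I(d^j)$, and

$$\sigma_jf(\bar s_j/\sigma_j)=\sum_{k:\,k\le j<k^+}\sigma_kf(u_k)\prod_{k<i\le j}\alpha_i.$$

Adding $z_{j+1}$ cancels the terms with $k^+=j+1$ and gives the claim for $j+1$.

For $j=N$ the sum is empty, so $\bar s_N=\mu u_N$. The rounding changes this by at most $2N\varepsilon\mu<\mu$. ∎

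The next proposition says that a few more digits almost always suffice to predict a test.

**Proposition 5.2.** *Let $1\le\ell\le r$ and $j\le r-2h$. Fix all strings of level below $\ell$, and the first $j$ digits of every string of level $\ell$. There is a vector $z^*$, determined by the next $2h$ digits of the strings of level $\ell$, such that every polynomial $g$ of degree at most $\Delta$ satisfies*

$$\Pr[\operatorname{sign}g(z)\ne\operatorname{sign}g(z^*)]\le15N\Delta^3(6/B)^h.$$

**Proof:** The coordinates of level below $\ell$ are fixed. The others fall into pairs $(z_k,z_{k^+})$ with $\ell(k)=\ell$. For such a pair $A_k$ is fixed, and (3) gives

$$z_k=c_k+\sigma_ku_k,\qquad z_{k^+}=c'_k-\sigma_kA_kf(u_k)+e_k.$$

Here $c_k$ and $c'_k$ are fixed. The term $e_k$ collects the rounding error and the contributions of higher levels, so $|e_k|\le5\varepsilon\sigma_k$. Define $y_k$ by

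$$z_{k^+}=c'_k-\sigma_kA_k(u_k+\theta y_k).$$

By Proposition 3.2,

$$|y_k-V(d^k)|\le\tfrac12\eta^{2r+2}+10\varepsilon/\theta\le\eta^{2r+2}.$$

Thus $z$ is a fixed affine function of the points $X_k=(u_k,y_k)$. Moreover $X_k\in C(\pi_k)$, where $\pi_k$ consists of the first $j+2h$ digits of $d^k$. Choose a representative point of each cell in advance, and let $X_k^*$ be that of $C(\pi_k)$. Obtain $z^*$ by replacing every $X_k$ by $X_k^*$.

Make these replacements one at a time, in *decreasing* order of $k$, and consider the moment when $X_k$ is replaced. A point $X_i$ with $i<k$ depends only on choices with indices at most $i^+<k$. A point $X_i^*$ with $i>k$ depends only on $d^i$. So the other points are jointly independent of $d^k$.

Condition on those points. Then $g$ becomes a polynomial of degree at most $\Delta$ in the two coordinates of $X_k$. Since $C(\pi_k)$ is convex, the replacement can change the sign only if this polynomial is not identically zero and has a zero in $C(\pi_k)$. Proposition 3.3 bounds the probability of that event, and there are fewer than $N$ replacements. ∎

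**Theorem 5.3.** *There is a constant $c>0$ such that, if $p\Delta\le n^{c\lg n}$, every $(p,\Delta)$-tree deciding feasibility of $S(z)$ has*

$$\Omega\left(\frac{\log^3 n}{\log(np\Delta)}\right)$$

*rounds. This holds for randomized trees, and for inputs restricted to $O(\log^3 n)$ bits per number.*

**Proof:** Put

$$h=\left\lceil\frac2r\lg(p\Delta^3)\right\rceil+4,\qquad R=r\left\lfloor\frac r{2h}\right\rfloor.$$

If $c$ is small enough, then $2h\le r$. Hence $R\ge r^2/(4h)=\Omega(\log^3 n/\log(np\Delta))$. Suppose a tree has at most $R$ rounds.

Reveal the strings level by level. At each level take $\lfloor r/2h\rfloor$ steps, each revealing the next $2h$ digits of all strings of that level. Then reveal any digits of that level that remain.

At the same time descend the tree, one node per step, answering the tests with the vector $z^*$ of that step. The node reached before a step depends only on digits already revealed, so Proposition 5.2 applies to each of its tests. Since $(6/B)^h\le B^{-h/2}\le B^{-2}/(p\Delta^3)$, the probability that any answer differs from the true one is at most

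$$Rp\cdot15N\Delta^3(6/B)^h\le15r^2/B.$$

The leaf we reach is independent of $u_N$. By Proposition 5.1, the tree is correct with probability at most $1/2+15r^2/B<2/3$. ∎

**Corollary 5.4.** *An arithmetic PRAM with concurrent reads and writes and $p\le n^{(c/2)\lg n}$ processors needs time*

$$\Omega\left(\min\left\{\log^{3/2}n,\ \frac{\log^3 n}{\log(np)}\right\}\right)$$

*to decide feasibility of systems of size $n$. In particular, time $O(\log n)$ requires $n^{\Omega(\log n)}$ processors. If both $p$ and the degree are polynomial in $n$, the time is $\Omega(\log^2 n)$.*

**Proof:** Suppose the time $T$ is at most $\lg^{3/2}n$. Theorem 5.3 then applies with $\Delta=2^{T+1}$ and gives $T(\lg(np)+T+1)=\Omega(\log^3 n)$. This proves the first two statements. For the last, apply the theorem with polynomial $\Delta$. ∎

## 6. Exclusive access

Snir [10] bounded the time for searching on an EREW PRAM by counting how often states change as the key moves along a line. A related sensitivity argument appears in [2]. We count changes in $N$ directions at once, with weights that grow rapidly with the level.

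We use a different distribution of inputs. Let $U$ consist of the points $u(d)+i\mu$, where $d$ has $r$ digits and $i$ is an integer with $0\le i<\delta/\mu$. Choose $u_1,\dots,u_{N-1}\in U$ and $u_N\in\{-1,1\}$ uniformly and independently, and put

$$z_1=\sigma_1u_1,\qquad z_k=\sigma_ku_k-\sigma_{k-1}f(u_{k-1})\quad(k\ge2).$$

These are rationals of at most $n$ bits. By (2) we have $\bar s_k=\sigma_ku_k$, so $S(z)$ is again feasible if and only if $u_N=1$.

A *$k$-line* is the sequence of inputs obtained by letting $u_k$ run through its values in increasing order, with the other choices fixed. For any function $\phi$ on the inputs, let $\partial_k\phi$ be the expected number of consecutive pairs on a random $k$-line at which $\phi$ differs. Put $W=\sqrt H$ and

$$\|\phi\|=\sum_{k=1}^NW^{\ell(k)}\partial_k\phi.$$

**Proposition 6.1.** *Suppose the value $\phi(z)$ determines an affine function $g$. Let $\phi'(z)=(\phi(z),\operatorname{sign}g(z))$, and let $\nu$ be the probability that $g$ is nonconstant. Then*

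$$\|\phi'\|\le13\|\phi\|+8NW\nu.$$

**Proof:** Let $g_k$ be the coefficient of $z_k$ in $g$, with $g_{N+1}=0$, and let $m_k=\max(|g_k|,|g_{k+1}|)$. Along a $k$-line, a fixed $g$ has the form

$$\text{constant}+\sigma_k\bigl(g_ku_k-g_{k+1}f(u_k)\bigr).\tag{4}$$

This function of $u_k$ is convex or concave, so its sign changes at most four times. It varies by at most $4\sigma_km_k$ on the line.

Call an input *$k$-close* if $m_k>0$ and $|g(z)|\le5\sigma_km_k$. Let $G_k$ be the probability of this event. A *run* is a maximal part of a line on which $\phi$ is constant. A line with $i\ge1$ changes has at most $2i$ runs. If a $k$-line is a single run and the sign changes on it, then all its inputs are $k$-close. Therefore

$$\partial_k\phi'\le9\partial_k\phi+4G_k.\tag{5}$$

If $\ell(k)=1$, then $G_k\le\nu$. For $\ell(k)\ge2$ we shall prove

$$G_k\le\sum_{j:\,\ell(j)<\ell(k)}2H^{\ell(j)-\ell(k)}(2\partial_j\phi+G_j).\tag{6}$$

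Call an index $j$ *steep* for $g$ if $|g_j-g_{j+1}|\ge m_j/(2N)$. If $j$ is not steep, both $|g_j|$ and $|g_{j+1}|$ are at least $(1-\frac1{2N})m_j$.

Consider a $k$-close input. Walk from $k$ to the left if $m_k=|g_k|$, and to the right otherwise. Stop at the first index $j\ne k$ that is steep or has level $\ell(k)-1$. This happens within $2^{\ell(k)-2}$ moves, so $\ell(j)<\ell(k)$. Moreover $m_j\ge(1-\frac1{2N})^Nm_k\ge m_k/2$. Thus, for some $j$ of lower level, the input belongs to the event

$$E_{jk}:\quad m_j>0,\quad|g(z)|\le10\sigma_km_j,\quad\text{and $j$ is steep or $\ell(j)=\ell(k)-1$}.$$

Fix a $j$-line and an affine function $g$ that meets the first and last conditions of $E_{jk}$. We bound the fraction of the line on which the middle condition holds. Put $\psi=g/(\sigma_jm_j)$, regarded as a function of $u_j$, and $\gamma=\varepsilon^{\ell(k)-\ell(j)}\ge\mu$. The condition says that $|\psi|\le10\gamma$.

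By (4), the slope of $\psi$ on $I(d)$ is $(g_j-g_{j+1}\alpha)/m_j$, where $\alpha$ is the slope of $f$ there. There are two cases.

(i) If $j$ is steep, all these slopes have absolute value at least $\frac1{2N}-\eta\ge\kappa/4$.

(ii) Otherwise $|g_{j+1}|\ge m_j/2$, so by Proposition 3.2 the slopes differ pairwise by at least $\kappa/2$. At most one of them has absolute value below $\kappa/4$.

In an interval where the slope has absolute value at least $\kappa/4$, the fraction of points of $U$ with $|\psi|\le10\gamma$ is at most

$$\frac{80\gamma/\kappa+\mu}{\delta}\le\frac{81\gamma}{\kappa\delta}\le H^{\ell(j)-\ell(k)}.$$

The last step uses $81\varepsilon/(\kappa\delta)=162\eta^{2r-5}\le1/H$. The exceptional interval in case (ii) is a fraction $1/H$ of the line, and in that case $\ell(j)=\ell(k)-1$. Hence the inputs of $E_{jk}$ in any one run make up at most a fraction $2H^{\ell(j)-\ell(k)}$ of the line.

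If a $j$-line is a single run and meets $E_{jk}$, then $|g|\le10\sigma_km_j+4\sigma_jm_j\le5\sigma_jm_j$ throughout it, so all its inputs are $j$-close. The expected number of runs that meet $E_{jk}$ is therefore at most $2\partial_j\phi+G_j$. Summing over $j$ proves (6).

Finally, let $\Gamma=\sum_kW^{\ell(k)}G_k$. Multiply (6) by $W^{\ell(k)}$, sum over $k$, and add the terms of level $1$. Since $H=W^2$, we obtain

$$\Gamma\le NW\nu+\frac{2N}W(2\|\phi\|+\Gamma).$$

As $2N/W\le1/4$, this gives $\Gamma\le2NW\nu+\|\phi\|$. By (5), $\|\phi'\|\le9\|\phi\|+4\Gamma$, and the proposition follows. ∎

**Theorem 6.2.** *A linear algorithm on an arithmetic EREW PRAM needs $\Omega(\log^3 n)$ time to decide feasibility of systems of size $n$. This holds for any number of processors, and for randomized algorithms.*

**Proof:** Let the time be $T$. The *state* of a processor or memory cell consists of its discrete data and the affine functions of $z$ that it holds. We record the functions themselves rather than their values. Initially cell $k$ holds the function $z_k$, and no state depends on the input.

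On any one input, consider the processors and cells that hold a nonconstant function. There are $N$ of them at first. Each cell is read by at most one processor, and each processor writes at most one cell, so their number at most triples in a step. Thus at most $N3^T$ nonconstant functions are tested in any step.

Let $\Phi$ be the sum of $\|\text{state}\|$ over all processors and cells. Initially $\Phi=0$. We follow it through the three parts of a step.

(i) *Reading.* Fix two consecutive inputs on a line. A processor that has the same state on both reads the same cell on both, and its states come to differ only if that cell differs. Each such cell affects at most one such processor. So $\Phi$ at most doubles.

(ii) *Computing.* The new state of a processor is determined by its old state and the outcome of its test. A processor that makes no test may be regarded as testing a constant. By Proposition 6.1, $\Phi$ becomes at most $13\Phi+8N^2W3^T$.

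(iii) *Writing.* A cell that comes to differ on two inputs is written, on at least one of them, by a processor whose states differ. So $\Phi$ at most triples.

One step therefore takes $\Phi$ to at most $78\Phi+24N^2W3^T$. At the end, $\Phi\le234^TN^2W$.

The algorithm is correct with probability at least $2/3$. It is thus correct on both inputs of at least a third of the $N$-lines, and on those lines the output cell changes. Hence $\Phi\ge W^{r+1}/3$. We conclude that

$$234^T\ge\frac{W^r}{3N^2}=\tfrac13\,2^{r^3/2-2r},$$

so $T=\Omega(r^3)$. ∎

## 7. Matching upper bounds

Both upper bounds are implementations of the algorithm in Theorem 2.1.

**Proposition 7.1.** *A linear algorithm on an arithmetic EREW PRAM can decide feasibility of systems of size $n$ in $O(\log^3 n)$ time with $n^{O(\log n)}$ processors. Its tests on the right-hand sides fall into $O(\log n)$ rounds.*

**Proof:** Store each polygon as a list of inequalities. To compose two polygons, eliminate the common variable from all pairs of inequalities in which it has opposite signs, and retain the inequalities that omit it. To intersect polygons, concatenate their lists. A stage thus produces lists of length $n^{O(\log n)}$.

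We prune each list as follows, stopping if its polygon is empty. If the polygon has an interior, keep the first inequality that defines each edge. Otherwise it is a point, segment, ray or line, and some four of the inequalities define it. Keep the lexicographically first such quadruple.

By Helly's theorem, these choices can be expressed with a bounded number of quantifiers over the list, applied to properties of at most five inequalities. Those properties are determined by the signs of the minors, of order at most three, of the augmented matrix of the list. Each minor is constant or linear in the original right-hand sides.

Test all the minors in one round. Copying the data, evaluating the quantifiers and packing the lists can be done with binary trees of size $n^{O(\log n)}$. Each of the $O(\log n)$ stages therefore takes $O(\log^2 n)$ time. ∎

To use fewer tests we apply the inference method of Kane, Lovett and Moran. Their result [5, Theorem 1.6] gives a number $D=O(m\log w)$ with the following property. Take any $D$ integer linear forms in $m$ variables, each with coefficient vector of $\ell_1$-norm at most $w$, and take any point. Then the sign of one of the forms at that point is implied by the signs of the other forms and of their pairwise differences.

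**Proposition 7.2.** *Fix the coefficient matrix of a system of size $n$, with integer entries of at most $n$ bits, and let $n^{20}\le p\le n^{\lg n}$. There is a randomized $(p,1)$-tree that decides feasibility without error, for all real right-hand sides, in an expected $O(\log^3 n/\log p)$ rounds.*

**Proof:** Carry out the eliminations of Proposition 7.1 without division. A stage takes coefficients of $b$ bits to coefficients of at most $2b+1$ bits. The forms to be tested thus have integer coefficients of $O(n^3)$ bits, and $D=O(n^4)$.

Consider the $n^{O(\log n)}$ forms of one round, and let $s=\lfloor\sqrt p\rfloor$. If at most $s$ signs are unknown, test them all. Otherwise choose at random $s$ forms whose signs are unknown, and test them and their pairwise differences.

Among any $s+1$ forms, fewer than $D$ have a sign that cannot be inferred from the others in this way. By symmetry, the expected fraction of unknown signs that remain unknown is at most $D/(s+1)\le p^{-1/4}$. An expected $O(\log^2 n/\log p)$ repetitions therefore determine all the signs. There are $O(\log n)$ rounds to simulate. ∎

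Stopping at three times the bound on the expectation gives a tree of bounded depth with error probability at most $1/3$. So Theorem 5.3 is tight for $\Delta=1$ and $n^{20}\le p\le n^{c\lg n}$.

## 8. Directions for further work

Whether the problem is in NC remains open. Proposition 7.2 does not give an NC algorithm, because the tree makes its inferences free of charge. It does show that counting rounds of comparisons cannot rule one out, as long as the coefficient matrix is fixed and has entries of polynomial length.

Two gaps concern multiplication. We do not know whether Theorem 6.2 holds for nonlinear algorithms. Nor do we know whether the $\Omega(\log^2 n)$ bound of Corollary 5.4 survives when degrees may grow faster than any polynomial; in that case we have proved only $\Omega(\log^{3/2}n)$.

## References

[1] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

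[2] S. Cook, C. Dwork and R. Reischuk, "Upper and lower time bounds for parallel random access machines without simultaneous writes," *SIAM J. Comput.* **15** (1986) 87–97.

[3] L. Foschini, J. Hershberger and S. Suri, "On the complexity of time-dependent shortest paths," *Algorithmica* **68** (2014) 1075–1097.

[4] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019; arXiv:1811.05115.

[5] D. M. Kane, S. Lovett and S. Moran, "Near-optimal linear decision trees for $k$-SUM and related problems," *J. Assoc. Comput. Mach.* **66** (2019); theorem numbering as in arXiv:1705.01720.

[6] G. S. Lueker, N. Megiddo and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time," *SIAM J. Comput.* **19** (1990) 1000–1010.

[7] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.* **28** (1999) 1460–1509.

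[8] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Comput. System Sci.* **63** (2001) 253–267.

[9] C. G. Nelson, "An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem," Report No. STAN-CS-78-689, Stanford University, 1978.

[10] M. Snir, "On parallel searching," *SIAM J. Comput.* **14** (1985) 688–708.
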